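\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,paralist}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\Tb}{T_\epsilon^{\mathrm{best}}}
\newcommand{\Tm}{T_\epsilon^{\mathrm{mean}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\av}{av}

\title{A Square-Root Law for Multi-Token Random-Walk Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In multi-token random walk (RW) learning, $m$ tokens carry models through a network of $N$ nodes and exchange information when they meet. Existing lower bounds on the convergence time decrease like $1/m$, which suggests a linear speed-up. We show that for smooth convex local losses, the optimal speed-up on ill-conditioned problems is only of order $\sqrt m$. On the complete graph with $m\le N$, we determine the optimal convergence time up to absolute constants, for both convex and strongly convex objectives. Its leading term is $\sqrt{N/m}$ times the iteration count of accelerated gradient descent. This term has no factor $\ln m$ or $\ln N$, even though informing every token or visiting every node costs such a factor. We also show that no other topology improves the leading term by more than a logarithm. Finally, if tokens may leave messages at nodes, the factor $\sqrt{N/m}$ becomes $\sqrt N/m+(N/m)^{1/4}$, up to logarithms, which restores the linear speed-up for $m\le N^{1/3}$.
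\end{abstract}

\section{Introduction}

In decentralized learning, the training data are spread over a network and no server coordinates the computation. Consensus-based methods keep a model at every node and average the models along edges~\cite{koloskova}. Random walk (RW) methods instead place the model on a token, which is updated wherever it lands~\cite{johansson,mao,even}. One token is cheap to run but reads the data sequentially, so it is natural to run several.

The multi-token methods of~\cite{hendrikx,gholami} couple their tokens through state stored at nodes. Yeh and Chen~\cite{yehchen} recently studied tokens that exchange information only when they occupy the same node. For $m$ tokens on a complete graph with $N$ nodes, they proved lower bounds on the convergence time that are proportional to the network-to-token ratio $K=N/m$. They assume only that the global objective is smooth, and they give no upper bound.

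We ask how much faster $m$ meeting tokens can be than one when \emph{every local loss} is smooth and convex. This is the standard setting of finite-sum optimization~\cite{woodworth16,katyusha}, and it includes the regression experiments of~\cite{yehchen}. The hard instance of~\cite{yehchen} concentrates its curvature on two nodes. When rescaled so that the local losses have condition number $\kappa$, it gives a bound of order $\sqrt{N\kappa}/m$, which still allows a linear speed-up. We prove that the correct order is $\sqrt{N\kappa/m}$.

The closest earlier results assume a server. With $K$ functions per machine, Lee, Lin, Ma and Yang~\cite{lee} obtain the parallel runtime $(K+\sqrt{K\kappa})\ln(1+\kappa/K)\ln(1/\epsilon)$, and they prove a nearly matching lower bound on the number of communication rounds. Novoselov et al.~\cite{novoselov} obtain related rates under interpolation, also up to logarithms. Tokens can imitate a server, but only at a further logarithmic cost: a broadcast by meetings takes about $K\ln m$ iterations (see~\cite{cooper} for random regular graphs), and reading all nodes takes about $K\ln N$. An optimal method must make progress every $O(K)$ iterations, during which a token has only $O(1)$ encounters. Our contributions are the following.
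\begin{enumerate}
\item \textbf{Optimal convergence time.} We give lower and upper bounds on complete graphs that match up to absolute constants in all parameters. The upper bound comes from a new exchange policy, in which tokens never wait to agree on a model.
\item \textbf{Role of the topology.} We show that the square-root lower bound holds on every network, up to a factor $\ln(2m)$.
\item \textbf{Value of node memory.} We determine, up to logarithms, the optimal time when tokens may leave messages at nodes. It can be polynomially smaller. The two models are the optimization analogues of the meet-exchange and visit-exchange protocols for rumor spreading~\cite{giakkoupis}.
\end{enumerate}

\section{Problem Formulation}

\subsection{Network Model}
Let $\cV=\{1,\dots,N\}$ with $N\ge3$, let $1\le m\le N$, and put $K\triangleq N/m$. Token $i\in[m]$ is at node $v_t^{(i)}$ at iteration $t$. The tokens start at independent uniform nodes and move independently with transition matrix $P$. Except in Theorem~\ref{thm:graph}, the graph is complete, so that $P(u,w)=1/(N-1)$ for $u\ne w$.

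Node $u$ holds a loss $f_u$, and the goal is to minimize
\begin{align*}
f(x)=\frac1N\sum_{u\in\cV}f_u(x).
\end{align*}
As in~\cite{even,nesterov}, we work in $\ell_2$ and start from $x=0$. Our upper bounds also hold in every finite dimension.

\subsection{Black-Box Procedures}
We use the algorithm class of~\cite{yehchen}, which extends that of~\cite{even}.

\begin{definition}\label{def:bb}
Token $i$ has an information set $\cM_t^{(i)}$, where $\cM_0^{(i)}=\{0\}$. At iteration $t$:
\begin{compactenum}[(i)]
\item token $i$ outputs a point $x_t^{(i)}\in\cM_t^{(i)}$;
\item it forms $\Span\{x,\nabla f_{v_t^{(i)}}(x):x\in\cM_t^{(i)}\}$;
\item $\cM_{t+1}^{(i)}$ is the span of the sets formed in (ii) by all tokens at $v_t^{(i)}$.
\end{compactenum}
In the \emph{node-memory} variant, each node also holds a set, initially $\{0\}$. When the node is visited, its set joins the span in (iii) and is replaced by the result.
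\end{definition}

Our lower bounds use only these span constraints. In our algorithms, a token uses the problem parameters, the clock, its own index and random bits, and what it has observed or received.

\subsection{Objectives and Convergence Time}
\begin{assumption}\label{ass}
Every $f_u$ is convex and $L$-smooth, and $f$ has a minimizer $x^\star$.
\end{assumption}

Write $F(x)=f(x)-f(x^\star)$. We consider two classes of instances satisfying Assumption~\ref{ass}.
\begin{enumerate}
\item Convex: $\|x^\star\|\le B$. We put $\Delta=LB^2/2$ and
\[\Gamma\triangleq\sqrt{LB^2/\epsilon}.\]
\item Strongly convex: $f$ is $\mu$-strongly convex, $\kappa=L/\mu\ge2$, and $F(0)\le\Delta$. We put
\[\Gamma\triangleq\sqrt\kappa\,\ln(\Delta/\epsilon).\]
\end{enumerate}
In both classes $F(0)\le\Delta$, and $\Gamma$ is the order of the iteration count of accelerated gradient descent with full gradients~\cite{nesterov}. We assume throughout that $0<\epsilon\le\Delta/16$.

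Let $\Tb$ be the least $t$ for which some procedure guarantees $\E\min_iF(x_t^{(i)})\le\epsilon$ on every instance of the class. Define $\Tm$ in the same way using $\frac1m\sum_iF(x_t^{(i)})$. Clearly $\Tb\le\Tm$. The symbols $c$, $C$, $O(\cdot)$ and $\Theta(\cdot)$ always refer to absolute constants.

\section{Optimal Convergence Time}

\begin{theorem}[Square-root law]\label{thm:main}
Consider procedures satisfying Definition~\ref{def:bb} on the complete graph, without node memory. In both the convex and the strongly convex class, $\Tb$ and $\Tm$ are
\begin{align}\label{eq:main}
\Theta\left(\frac Nm\ln\frac{N\Delta}{\epsilon}+\sqrt{\frac Nm}\;\Gamma\right).
\end{align}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower} for the lower bound and Appendix~\ref{app:upper} for the upper bound.
\end{proof}

Theorem~\ref{thm:main} has the following consequences.
\begin{compactenum}[(i)]
\item If $\Gamma\ge\sqrt N\ln(N\Delta/\epsilon)$, the second term dominates for every $m$. The optimal speed-up over one token is then $\Theta(\sqrt m)$.
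\item The second term depends on $N$ and $m$ only through their ratio, with no logarithmic correction. This confirms the importance of the ratio suggested in~\cite{yehchen}, with exponent $1/2$ under Assumption~\ref{ass}.
\item In the worst case, making the best token accurate takes as long as making the average token accurate, up to a constant.
\end{compactenum}

The square root has a simple explanation. Suppose that the difficult part of $f$ is stored on $m$ nodes, so that its condition number is about $\kappa/K$. One token needs about $K$ iterations to find such a node. The population finds one $m$ times sooner, but the finder then needs about $K$ iterations to meet anyone. Each of the $\sqrt{\kappa/K}$ necessary sequential steps therefore costs about $K$ iterations.

\subsection{Other Topologies}
On a sparse graph, the same tokens may meet many times in quick succession. This does not help by more than a logarithm.

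\begin{theorem}\label{thm:graph}
For every doubly stochastic $P$, without node memory, both classes satisfy
\begin{align*}
\Tb\ge\frac{c}{\ln(2m)}\sqrt{\frac Nm}\;\Gamma .
\end{align*}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:graph}.
\end{proof}

\subsection{Leaving Messages at Nodes}
\begin{theorem}\label{thm:memory}
On the complete graph with node memory, let
\begin{align*}
T^\circ\triangleq\frac Nm+\left(\frac{\sqrt N}{m}+\Big(\frac Nm\Big)^{1/4}\right)\Gamma .
\end{align*}
In both classes,
\[cT^\circ\le\Tb\le\Tm\le CT^\circ\ln^2(N\Gamma\Delta/\epsilon).\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:memory}.
\end{proof}

For large $\Gamma$, the speed-up with node memory is thus $\min\{m,(Nm)^{1/4}\}$, up to logarithms. It is linear for $m\le N^{1/3}$.

\section{An Optimal Information-Exchange Policy}\label{sec:alg}

At meetings, our policy averages both models and gradient estimates, so it combines the two types of exchange in~\cite{yehchen}. Its local update is a variance-reduced proximal step with momentum, in the spirit of~\cite{svrg,katyusha,recapp}. Its gradient estimates use the tables of SAGA~\cite{saga} and the recursive differences of SARAH~\cite{sarah}; the latter were combined with gradient tracking in~\cite{li}. The new element is a delay line. An estimate is averaged for $O(\ln(2m))$ rounds before it is used, and it is corrected for the motion of the models during that time.

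\subsection{Labels and Phases}
We first turn the walks into independent samples. Call the iterations $t=2,4,\dots$ \emph{ticks}. Since $N\ge3$,
\[P^2(u,w)\ge\frac{N-2}{(N-1)^2}\ge\frac1{N+1}\quad\text{for all }u,w.\]
A token that has moved from $u$ to $w$ in the last two iterations takes the \emph{label} $w$ with probability $1/((N+1)P^2(u,w))$, and the label $0$ otherwise. Given the past, its label is uniform on $\{0,\dots,N\}$. Hence all labels are i.i.d.

Tokens with the same nonzero label are at the same node and form a \emph{group}. A token with label $0$ forms a group by itself. Put $h_0=0$ and $h_u=\frac{N+1}Nf_u$. These functions are convex and $2L$-smooth, and their mean is $f$. A \emph{phase} consists of $b=\lceil12K\rceil$ ticks.

\subsection{Local Update}
The routine $\textsc{Local}(x,z,g;\theta,\lambda)$ takes a model $x$, a momentum point $z$ and an estimate $g$ of $\nabla f(x)$. It uses the token's labels $U_0,\dots,U_{b-1}$ in one phase. Starting from $p_0=y=(1-\theta)x+\theta z$, it computes
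\begin{align*}
\hat g_l&=g+\nabla h_{U_l}(p_l)-\nabla h_{U_l}(x),\\
p_{l+1}&=\frac{b\,p_l+y-\hat g_l/\lambda}{b+1},\qquad 0\le l<b.
\end{align*}
It returns $x'=\frac1b\sum_{l=1}^bp_l$ and the weighted mean $z'$ of
\begin{align*}
w_1=z+\frac{x'-y}\theta,\quad w_2=z+\frac{p_b-y}\theta,\quad w_3=\frac1b\sum_{l=0}^{b-1}p_l,
\end{align*}
with weights proportional to $\lambda\theta$, $\lambda\theta$ and $\mu$. For the convex class, the algorithm takes $\mu=0$.

\subsection{Rounds}
Let $H=2\lceil2\log_2(2m)\rceil$ and $\lambda_*=C_1L/b$, where the absolute constant $C_1$ is fixed in Appendix~\ref{app:upper}. Take $\gamma_0=L$ in the convex class and $\gamma_0=\mu/2$ in the strongly convex class. Define
\begin{gather*}
\theta_k=\min\Big\{\frac1{50},\sqrt{\frac{\gamma_k}{2\lambda_*}}\Big\},\qquad
\lambda_k=\frac{(1-\theta_k)\gamma_k}{\theta_k^2},\\
\gamma_{k+1}=(1-\theta_k)\gamma_k+\theta_k\mu/2 .
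\end{gather*}
Then $\theta_k$ is nonincreasing and $\lambda_k\ge\lambda_*$.

A \emph{table} is a family of vectors indexed by $u\in\{0,\dots,N\}$, and $\av(\cdot)$ denotes the mean of its entries. Let $G(x)$ be the table $(\nabla h_u(x))_u$, so that $\av(G(x))=\nabla f(x)$.

At the start of round $k$, token $i$ holds points $x_i^k,z_i^k$, a table $\Phi_i^k$, and estimates $g_i^{k,0},\dots,g_i^{k,H}$. Initially $x_i^0=z_i^0=0$, $\Phi_i^0=G(0)$ and $g_i^{0,r}=\nabla f(0)$. Appendix~\ref{app:init} explains how these values are obtained. Round $k$ has four phases.
\begin{enumerate}
\item \emph{Local phase.} Token $i$ computes
\[(x_i',z_i')=\textsc{Local}(x_i^k,z_i^k,g_i^{k,H};\theta_k,\lambda_k).\]
\item \emph{Mixing phase.} At each tick, each group averages its copies of $x'$, $z'$ and every $g^{k,r}$. Let $W_k$ be the product of the $b$ averaging matrices. Then $x^{k+1}=W_kx'$ and $z^{k+1}=W_kz'$. The tokens also forward the weights and the old models, so that token $i$ knows $W_k(i,j)$ and $x_j^k$ whenever $W_k(i,j)>0$.
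\item \emph{Recording phase.} At each tick, a group with label $u\ne0$ merges its tables, keeping the most recent entry for each node. A uniformly chosen member $j$ then evaluates $\nabla h_u(x_j^{k+1})$, and all members store it as entry $u$ with the current time. This produces $\Phi^{k+1}$.
\item \emph{Correction phase.} Let $\av_i$ denote the mean of a table over the $b$ labels of token $i$ in this phase, and let
\[V_i^k=G(x_i^{k+1})-\sum_jW_k(i,j)G(x_j^k).\]
Token $i$ sets, for $1\le r\le H$,
\begin{align*}
g_i^{k+1,0}&=\av(\Phi_i^{k+1})+\av_i\big(G(x_i^{k+1})-\Phi_i^{k+1}\big),\\
g_i^{k+1,r}&=(W_kg^{k,r-1})_i+\av_i(V_i^k).
\end{align*}
\end{enumerate}
Every gradient is evaluated at the token's current node, at a point of its information set. The policy therefore satisfies Definition~\ref{def:bb}. One round lasts $8b$ iterations.

\begin{remark}
Each token stores a table of $N$ gradients, as Definition~\ref{def:bb} permits, and the constant $C_1$ is large. The policy is intended to establish the optimal order, and we make no claim about its empirical performance.
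\end{remark}

\section{Conclusion}
For smooth convex local losses, we determined the optimal convergence time of RW tokens that communicate only at meetings. On ill-conditioned problems, $m$ tokens are $\Theta(\sqrt m)$ times faster than one, and no topology improves on the complete graph's leading term by more than a logarithm. Allowing messages to be left at nodes gives a polynomial improvement. Our results concern exact local gradients and convex objectives. It remains open whether \eqref{eq:main} is attainable with $O(1)$ vectors per token, and what the exact order is for non-convex objectives, where averaging two models can increase the loss.

\onecolumn
\appendices

\section{Proof of the Lower Bound in Theorem~\ref{thm:main}}\label{app:lower}
In all lower-bound proofs, $t$ is a time at which some procedure has expected best-token error at most $\epsilon$ on every instance of the class. The first two subsections also apply with node memory.

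\subsection{Visiting Every Node}\label{app:cover}
Let $\mathbf e_1,\mathbf e_2,\dots$ be the standard basis and let $B=\sqrt{2\Delta/L}$. Define
\[
f_u(x)=\frac L2\|x\|^2-L\ip{y_u}{x},\qquad y_u=B\Big(\mathbf e_{N+1}+N\mathbf e_u-\sum_{w\in\cV}\mathbf e_w\Big).
\]
Then $x^\star=B\mathbf e_{N+1}$ and $F(x)=\frac L2\|x-x^\star\|^2$, so the instance belongs to both classes. Every information set lies in the span of the vectors $y_u$ of visited nodes. If a node $w$ is unvisited, every available point satisfies $x_w=-x_{N+1}$, and hence
\[
F(x)\ge\tfrac L2\big((x_{N+1}-B)^2+x_{N+1}^2\big)\ge\Delta/2 .
\]
The first $mt$ visits must therefore cover $\cV$ with probability at least $1-2\epsilon/\Delta$. In particular, $t\ge K$ for every $P$.

On the complete graph, order the visits by time and then by token. When $r$ nodes are unvisited, the next visit finds one of them with conditional probability at most $r/(N-1)$. The number of visits needed thus stochastically dominates the coupon-collector time for $N-1$ coupons. After $mt$ draws, the expected number of missing coupons is
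\[
\rho=(N-1)\Big(1-\frac1{N-1}\Big)^{mt}\ge(N-1)\,8^{-t/K}.
\]
The events that two coupons are missing are negatively correlated. By the second moment method, some coupon is missing with probability at least $\rho/(1+\rho)$. Hence $\rho/(1+\rho)\le2\epsilon/\Delta\le1/8$, which gives $\rho\le3\epsilon/\Delta$. Since $N\Delta/\epsilon\ge48$, we obtain $8^{t/K}\ge(N\Delta/\epsilon)^{1/2}$, and so
\begin{align}\label{eq:cover}
t\ge\tfrac15K\ln(N\Delta/\epsilon).
\end{align}

\subsection{A Chain Stored on Few Nodes}
We use Nesterov's quadratic chain~\cite{nesterov} and give each link to only a few nodes. Similar dilutions are used for server-based methods in~\cite{lee,novoselov}.

Let $S_0,S_1,\ldots\subseteq\cV$ be sets of size $s$. Give each token a \emph{level}, initially $0$. At each iteration, a token of level $n$ that is located in $S_n$ moves to level $n+1$. All tokens at a node then adopt the largest of their levels. With node memory, each node also has a level, which takes part in this maximum and adopts it. Let $n_t^{(i)}$ be the level of token $i$ after $t$ iterations, and let $n_t=\max_in_t^{(i)}$.

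\begin{lemma}\label{lem:chain}
For every $P$ and every choice of the sets, $\E n_t\ge c\sqrt{s/N}\,\Gamma$.
\end{lemma}
\begin{proof}
In the strongly convex class put $B^2=\Delta/\mu$. In the convex class put $\mu=8\epsilon/B^2$. In both cases $\mu\le L/2$. Let $a=Ls/(8N)$, and let $q\in(0,1)$ solve $a(1-q)^2=\mu q$. Let $x^\star$ be the positive multiple of $(q,q^2,\dots)$ with norm $B$. Define
\[
\phi_0(x)=-\big(a(1-q)+\mu\big)x_1^\star x_1,\qquad \phi_j(x)=\frac a2(x_j-x_{j+1})^2\quad(j\ge1),\qquad
f_u(x)=\frac\mu2\|x\|^2+\frac Ns\sum_{j:\,u\in S_j}\phi_j(x).
\]
Each $f_u$ is $\mu$-strongly convex, with smoothness at most $\mu+4aN/s\le L$. Their mean is $f=\frac\mu2\|x\|^2+\sum_j\phi_j$. Direct substitution gives $\nabla f(x^\star)=0$ and $F(0)=\frac12(\mu+a(1-q)^2)B^2\le\mu B^2$. The instance therefore belongs to the class.

If $x$ is supported on the first $n$ coordinates, then $\nabla f_u(x)$ is supported on the first $n+1$, and on the first $n$ unless $u\in S_n$. By induction, $\cM_t^{(i)}$ is supported on the first $n_t^{(i)}$ coordinates. Since $\ln(1/q)\le(1-q)/\sqrt q=\sqrt{\mu/a}$, Jensen's inequality gives
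\[
\epsilon\ge\frac{\mu B^2}2\,\E q^{2n_t}\ge\frac{\mu B^2}2\exp\big(-2\sqrt{\mu/a}\;\E n_t\big).
\]
Thus $\E n_t\ge\frac12\sqrt{a/\mu}\,\ln(\mu B^2/(2\epsilon))$, which is the claim in both classes.
\end{proof}

\subsection{Bounding the Growth of the Levels}\label{app:growth}
Take all $S_j$ equal to one set $S$ of size $s=m$, and let $Z_r=\sum_i2^{n_r^{(i)}}$. At every iteration $r$,
\[
2^{n_{r+1}^{(i)}}\le2^{n_r^{(i)}}\big(1+\mathbf 1\{v_r^{(i)}\in S\}\big)+2\sum_{j\ne i}2^{n_r^{(j)}}\mathbf 1\{v_r^{(j)}=v_r^{(i)}\}.
\]
The levels $n_r^{(j)}$ are determined by the positions before iteration $r$. Given those positions, the two indicators have means at most $s/(N-1)$ and $1/(N-1)$. Hence
\[
\E Z_{r+1}\le\Big(1+\frac{s+2m}{N-1}\Big)\E Z_r\le\Big(1+\frac{4.5}K\Big)\E Z_r .
\]
It follows that $\E n_t\le\log_2\E Z_t\le\log_2m+7t/K$. By \eqref{eq:cover}, this is at most $Ct/K$. Lemma~\ref{lem:chain} now gives $t\ge c\sqrt K\,\Gamma$. Together with \eqref{eq:cover}, this proves the lower bound.

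\section{Proof of the Upper Bound in Theorem~\ref{thm:main}}\label{app:upper}

The squared norm of a table is the mean of the squared norms of its entries. Let $D(x,y)=f(x)-f(y)-\ip{\nabla f(y)}{x-y}$. A convex $\ell$-smooth function $h$ satisfies $\|\nabla h(x)-\nabla h(y)\|^2\le2\ell\,(h(x)-h(y)-\ip{\nabla h(y)}{x-y})$ \cite[Theorem 2.1.5]{nesterov}. Averaging over the functions $h_u$ gives
\begin{align}\label{eq:coco}
\|G(x)-G(y)\|^2\le4L\,D(x,y).
\end{align}
For a random array $X=(X_1,\dots,X_m)$ of vectors or tables, write
\[
\bar X=\frac1m\sum_iX_i,\qquad X_\perp=(X_i-\bar X)_i,\qquad |X|^2=\E\,\frac1m\sum_i\|X_i\|^2 .
\]
A single vector or table is identified with a constant array. All random variables below take finitely many values.

\subsection{Mixing in One Phase}
\begin{lemma}\label{lem:mix}
Let $W$ be the product of the group-averaging matrices of one phase.
\begin{compactenum}[(a)]
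\item $W$ is doubly stochastic, and $|(WX)_\perp|\le\frac12|X_\perp|$ for every $X$ independent of $W$.
\item Fix a token $i$ and a node $u$. After $2r$ recording phases, token $i$ holds an entry for $u$ that was made during these phases, except with probability at most $2m^24^{-r}$.
\end{compactenum}
\end{lemma}
\begin{proof}
(a) We may assume $m\ge2$. The averaging matrix $\Pi$ of one tick is a doubly stochastic orthogonal projection, and its trace is the number of groups. By symmetry, $\E\Pi=J+\alpha(I-J)$ for some $\alpha$, where $J=\mathbf 1\mathbf 1^\top/m$. Thus $|\Pi X_\perp|^2=\alpha|X_\perp|^2$. A token shares its group with another token with probability
\[
\frac N{N+1}\Big(1-\Big(1-\frac1{N+1}\Big)^{m-1}\Big)\ge\frac{m-1}{4N}.
\]
The quantity $m-\operatorname{tr}\Pi$ is at least half the number of such tokens. Hence $(1-\alpha)(m-1)\ge m(m-1)/(8N)$, and $\alpha^b\le e^{-b/(8K)}\le1/4$.

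(b) No token has label $u$ in the first $r$ phases with probability at most $e^{-mbr/(N+1)}\le4^{-r}$. Otherwise, condition on these phases and choose a token $j$ that has recorded $u$. Consider the product of the averaging matrices associated with the last $r$ phases. If no chain of meetings leads from $j$ to $i$, its $(i,j)$ entry is zero. Its $j$th column is then at squared Euclidean distance at least $m^{-2}$ from $\mathbf 1/m$. By (a) and Markov's inequality, this has probability at most $m^24^{-r}$.
\end{proof}

\subsection{Progress in the Local Phase}
The last two terms on the left of the next inequality will pay for all estimation errors.

\begin{lemma}\label{lem:local}
Let $b\ge5$, $\lambda b\ge10L$ and $0<\theta\le1/4$. Fix $x$, $z$ and $g=\nabla f(x)+e$. The output of \textsc{Local} satisfies
\begin{multline*}
\E\Big[F(x')+\Big(\lambda\theta^2+\frac{\theta\mu}2\Big)\|z'-x^\star\|^2+\frac{\|G(x')-G(x)\|^2}{20L}+\frac{\lambda\theta^2}6\|z'-z\|^2\Big]\\
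\le(1-\theta)F(x)+\lambda\theta^2\|z-x^\star\|^2-\theta\ip e{z-x^\star}+\frac{\|e\|^2}\lambda .
\end{multline*}
\end{lemma}
\begin{proof}
Put $q=(1-\theta)x+\theta x^\star$ and write $\hat g_l=\nabla f(p_l)+e+\eta_l$. Given the past, $\eta_l$ has mean zero, and by \eqref{eq:coco} its second moment is at most $4LD(x,p_l)$. The point $p_{l+1}$ minimizes $\ip{\hat g_l}p+\frac{\lambda b}2\|p-p_l\|^2+\frac\lambda2\|p-y\|^2$. Comparing with the value at $q$ gives
\[
\ip{\hat g_l}{p_{l+1}-q}+\frac{\lambda b}2\|p_{l+1}-p_l\|^2+\frac\lambda2\|p_{l+1}-y\|^2+\frac{\lambda(b+1)}2\|p_{l+1}-q\|^2=\frac{\lambda b}2\|p_l-q\|^2+\frac\lambda2\|y-q\|^2 .
\]
Smoothness of $f$ and the definition of $D$ give
\[
F(p_{l+1})\le(1-\theta)\big(F(x)-D(x,p_l)\big)-\theta D(x^\star,p_l)+\ip{\nabla f(p_l)}{p_{l+1}-q}+\frac L2\|p_{l+1}-p_l\|^2 .
\]
Substitute $\nabla f(p_l)=\hat g_l-e-\eta_l$ and use the preceding identity. We have $\E\ip{\eta_l}{p_l-q}=0$ and
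\[
\E\Big[-\ip{\eta_l}{p_{l+1}-p_l}-\frac{\lambda b-L}2\|p_{l+1}-p_l\|^2\Big]\le\frac{\E\|\eta_l\|^2}{16L}\le\frac14\E D(x,p_l).
\]
Also $D(x^\star,p_l)\ge\frac\mu2\|p_l-x^\star\|^2$ and $1-\theta-\frac14\ge\frac12$. Now average over $0\le l<b$. The terms $\frac{\lambda b}2\|p_l-q\|^2$ telescope. Apply Jensen's inequality to the other squares, and use the identity $\frac1b\sum_lF(p_{l+1})=F(x')+\frac1b\sum_lD(p_{l+1},x')$. This yields
\begin{multline}\label{eq:localsum}
\E\Big[F(x')+\frac1b\sum_{l=0}^{b-1}\Big(D(p_{l+1},x')+\frac12D(x,p_l)\Big)+\frac\lambda2\|x'-y\|^2
+\frac\lambda2\|x'-q\|^2+\frac\lambda2\|p_b-q\|^2+\frac{\theta\mu}2\|w_3-x^\star\|^2\Big]\\
\le(1-\theta)F(x)+\lambda\|y-q\|^2-\E\ip e{x'-q}.
\end{multline}
For $1\le l<b$, \eqref{eq:coco} gives $\|G(x')-G(x)\|^2\le8L(D(p_l,x')+D(x,p_l))$. The average in \eqref{eq:localsum} is therefore at least $\frac{b-1}{16Lb}\|G(x')-G(x)\|^2\ge\frac1{20L}\|G(x')-G(x)\|^2$.

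Next, $y-q=\theta(z-x^\star)$, $x'-q=\theta(w_1-x^\star)$ and $p_b-q=\theta(w_2-x^\star)$. By the definition of $z'$, the last three squares on the left of \eqref{eq:localsum} sum to at least
\[
\Big(\lambda\theta^2+\frac{\theta\mu}2\Big)\|z'-x^\star\|^2+\frac{\lambda\theta^2}2\|w_1-z'\|^2 .
\]
On the right, $-\ip e{x'-q}\le-\theta\ip e{z-x^\star}+\|e\|^2/\lambda+\frac\lambda4\|x'-y\|^2$. Finally, $x'-y=\theta(w_1-z)$ and $\frac14\|w_1-z\|^2+\frac12\|w_1-z'\|^2\ge\frac16\|z'-z\|^2$.
\end{proof}

\subsection{Progress in One Round}
Let $G_i^k=G(x_i^k)$ and $e_i^k=g_i^{k,H}-\nabla f(x_i^k)$. With $x',z'$ the outputs of the local phase of round $k$, define
\[
\delta_k=|V^k|,\qquad\nu_k=|z'-z^k|,\qquad\Psi_k=\E\,\frac1m\sum_i\big(F(x_i^k)+\gamma_k\|z_i^k-x^\star\|^2\big).
\]
Mixing does not increase $\sum_i\|z_i-x^\star\|^2$. With $G_i'=G(x_i')$, it decreases the expected mean loss by
\[
\E\,\frac1m\sum_{i,j}W_k(i,j)D(x_j',x_i^{k+1})\ge\frac{|G^{k+1}-W_kG'|^2}{4L},
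\]
by \eqref{eq:coco} and convexity of the squared norm. Moreover, $\delta_k\le|G^{k+1}-W_kG'|+|G'-G^k|$. Apply Lemma~\ref{lem:local} to each token, conditionally on the start of the round, and use $\alpha^2/4+\beta^2/20\ge(\alpha+\beta)^2/24$. Since $\lambda_k\theta_k^2=(1-\theta_k)\gamma_k$ and $\lambda_k\ge\lambda_*$, we obtain
\begin{align}\label{eq:round}
\Psi_{k+1}+\frac{\delta_k^2}{24L}+\frac{\lambda_*}6\theta_k^2\nu_k^2\le(1-\theta_k)\Psi_k+\frac{|e^k|^2}{\lambda_*}+\theta_k\chi_k,
\qquad\chi_k\triangleq-\E\,\frac1m\sum_i\ip{e_i^k}{z_i^k-x^\star}.
\end{align}

Fix a number $R$ of rounds. Let $A_0=1$ and $A_{k+1}=A_k/(1-\theta_k)$. For a scalar sequence that vanishes at negative indices, define the norm $[a_k]=(\sum_{k=0}^{R-1}A_{k+1}a_k^2)^{1/2}$. With $\omega=\sqrt{50/49}$, and because $\theta_k$ is nonincreasing,
\begin{align}\label{eq:shift}
[a_{k-r}]\le\omega^r[a_k],\qquad[\theta_ka_{k-r}]\le\omega^r[\theta_ka_k].
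\end{align}
Put $\Omega=\omega^H$. Since $4\log_2(2m)\le H\le6\log_2(2m)$,
\begin{align}\label{eq:H}
2^{-H}\le(2m)^{-4},\qquad\Omega\le(2m)^{1/10}.
\end{align}
For $k<0$ we set $z^k=z^0$, $G^k=\Phi^k=G^0$ and $\delta_k=\nu_k=0$.

\subsection{Bounding the Disagreement and the Table Error}
We have $G^{k+1}=W_kG^k+V^k$ and $z^{k+1}=W_kz'$, where $W_k$ is independent of $G^k$ and $z'$. Lemma~\ref{lem:mix}(a) gives
\[
|G_\perp^{k+1}|\le\tfrac12|G_\perp^k|+\delta_k,\qquad|z_\perp^{k+1}|\le\tfrac12(|z_\perp^k|+\nu_k),\qquad|\bar G^{k+1}-\bar G^k|\le\delta_k,\qquad|\bar z^{k+1}-\bar z^k|\le\nu_k.
\]
The initial disagreement is zero, so \eqref{eq:shift} implies
\begin{align}\label{eq:dis}
\big[|G_\perp^k|\big]\le3[\delta_k],\qquad\big[\theta_k|z_\perp^k|\big]\le2[\theta_k\nu_k],\qquad\big[\theta_k|\bar z^k-\bar z^{k-H}|\big]\le H\Omega[\theta_k\nu_k].
\end{align}

\begin{lemma}\label{lem:table}
The table error $\tau_k=|\Phi^k-G^k|$ satisfies $[\tau_k]\le7H^2\Omega[\delta_k]$.
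\end{lemma}
\begin{proof}
Let $\sigma_k=|\Phi^k-\bar G^k|$, and first suppose $k\ge H$. The recording phase of round $l$ affects the estimates through $g^{l+1,0}$ at the earliest. It therefore affects no model before $x^{l+H+2}$. Consequently, the labels and random choices in the recording phases of rounds $k-H,\dots,k-1$ are independent of $(x^0,\dots,x^k,\Phi^{k-H})$.

Entry $0$ of every table is zero, so fix $u\ne0$. For $k-H<l\le k$, let $\pi_l(i,j)$ be the probability that entry $u$ of $\Phi_i^k$ was made by token $j$ in round $l-1$. In that event the entry equals $\nabla h_u(x_j^l)$. The event depends only on the $H$ recording phases above, since newer entries always replace older ones. By symmetry, $\sum_i\pi_l(i,j)$ does not depend on $j$, so it is at most $1$. By independence, these events contribute at most $\sum_{l=k-H+1}^k|G^l-\bar G^k|^2$ to $\sigma_k^2$.

The remaining event has probability at most $2m^22^{-H}$ by Lemma~\ref{lem:mix}(b). On it, the entry equals entry $u$ of $\Phi_j^{k-H}$ for some $j$. Bound its squared error by the sum over all $j$. By independence and \eqref{eq:H}, this event contributes at most
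\[
2m^32^{-H}|\Phi^{k-H}-\bar G^k|^2\le\frac1{8m}\big(\sigma_{k-H}+|G^{k-H}-\bar G^k|\big)^2 .
\]
It follows that
\[
\sigma_k\le\sum_{r=0}^H|G^{k-r}-\bar G^k|+(8m)^{-1/2}\sigma_{k-H}.
\]
This also holds for $k<H$, because an entry not made in rounds $0,\dots,k-1$ equals the corresponding entry of $G(0)$.

For $0\le r\le H$ we have $|G^{k-r}-\bar G^k|\le|G_\perp^{k-r}|+\sum_{l=1}^H\delta_{k-l}$. By \eqref{eq:shift} and \eqref{eq:dis}, this sequence has norm at most $(H+3)\Omega[\delta_k]$. Also $\Omega(8m)^{-1/2}\le1/2$. Hence $[\sigma_k]\le2(H+1)(H+3)\Omega[\delta_k]\le6H^2\Omega[\delta_k]$, as $H\ge4$. The lemma follows from $\tau_k\le\sigma_k+|G_\perp^k|$.
\end{proof}

\subsection{Bounding the Gradient Error}
The correction phase of round $k$ produces the sampling errors
\[
\xi_i^{k+1}=\av_i(V_i^k)-\av(V_i^k),\qquad\zeta_i^{k+1}=g_i^{k+1,0}-\nabla f(x_i^{k+1}).
\]
We set $\xi^k=\zeta^k=0$ for $k\le0$. Given everything before that phase, these errors have mean zero and are independent across tokens. Therefore
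\[
|\xi^{k+1}|\le\frac{\delta_k}{\sqrt b},\qquad|\bar\xi^{k+1}|\le\frac{\delta_k}{\sqrt{bm}},\qquad|\zeta^k|\le\frac{\tau_k}{\sqrt b},\qquad|\bar\zeta^k|\le\frac{\tau_k}{\sqrt{bm}}.
\]
Since $\nabla f(x_i^{k+1})=\sum_jW_k(i,j)\nabla f(x_j^k)+\av(V_i^k)$, the error of $g^{k+1,r}$ equals $W_k$ times the error of $g^{k,r-1}$, plus $\xi^{k+1}$. Unrolling this recursion gives
\[
e^k=\sum_{r=0}^{H-1}W_{k-1}\cdots W_{k-r}\,\xi^{k-r}+W_{k-1}\cdots W_{k-H}\,\zeta^{k-H}.
\]
In each term, the matrices come from later phases than the error they multiply. By Lemma~\ref{lem:mix}(a),
\[
|e_\perp^k|\le\frac1{\sqrt b}\Big(\sum_{r=1}^H2^{1-r}\delta_{k-r}+2^{-H}\tau_{k-H}\Big),\qquad
|\bar e^k|\le\frac1{\sqrt{bm}}\Big(\sum_{r=1}^H\delta_{k-r}+\tau_{k-H}\Big).
\]
Lemma~\ref{lem:table} and \eqref{eq:shift} now give
\begin{align}\label{eq:err}
\big[|e_\perp^k|\big]+H\Omega\big[|\bar e^k|\big]\le\Big(3+7H^2\Omega^22^{-H}+\frac{8H^3\Omega^3}{\sqrt m}\Big)\frac{[\delta_k]}{\sqrt b}\le\frac{C_0[\delta_k]}{\sqrt b}.
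\end{align}
Here $C_0\ge1$ is an absolute constant, by \eqref{eq:H} and because $H^3\Omega^3=O(m^{3/10}\ln^3(2m))$. This is the step that removes the logarithms: errors that differ between tokens decay geometrically, while the common error gains a factor $m^{-1/2}$ that absorbs the delay.

It remains to bound $\chi_k$. We have $\bar e^k=\sum_{r<H}\bar\xi^{k-r}+\bar\zeta^{k-H}$, and $z^{k-H}$ is determined before any of the corresponding correction phases. Thus $\E\ip{\bar e^k}{\bar z^{k-H}-x^\star}=0$, and
\[
\chi_k\le|e_\perp^k|\,|z_\perp^k|+|\bar e^k|\,|\bar z^k-\bar z^{k-H}| .
\]
By the Cauchy--Schwarz inequality, \eqref{eq:dis} and \eqref{eq:err},
\[
\sum_{k<R}A_{k+1}\theta_k\chi_k\le\frac{2C_0}{\sqrt b}[\delta_k][\theta_k\nu_k]\le\frac{\lambda_*}6[\theta_k\nu_k]^2+\frac{6C_0^2}{\lambda_*b}[\delta_k]^2 .
\]
Inequality \eqref{eq:err} also gives $[|e^k|]\le C_0[\delta_k]/\sqrt b$. Multiply \eqref{eq:round} by $A_{k+1}$ and sum over $k<R$ to obtain
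\[
A_R\Psi_R\le\Psi_0-\Big(\frac1{24L}-\frac{7C_0^2}{\lambda_*b}\Big)[\delta_k]^2 .
\]
We choose $C_1=168C_0^2$. Then $\lambda_*b\ge10L$, as Lemma~\ref{lem:local} requires, and $\Psi_R\le\Psi_0/A_R$.

\subsection{Number of Rounds and Initialization}\label{app:init}
In the strongly convex class, $\gamma_k=\mu/2$ for all $k$, $\Psi_0\le2\Delta$, and $1/\theta_k=O(1+\sqrt{\kappa/K})$. Hence $\Psi_R\le\epsilon/2$ for some $R=O((1+\sqrt{\kappa/K})\ln(\Delta/\epsilon))$.

In the convex class, $A_k=L/\gamma_k$ and $\Psi_0\le\frac32LB^2$, so $\Psi_R\le\frac32\gamma_RB^2$. The value $\theta_k=1/50$ is used for $O(\ln b)$ rounds. Afterwards,
\[
\gamma_{k+1}^{-1/2}\ge\gamma_k^{-1/2}(1+\theta_k/2)=\gamma_k^{-1/2}+(8\lambda_*)^{-1/2}.
\]
Hence $\Psi_R\le\epsilon/2$ for some $R=O(\ln N+\Gamma/\sqrt K)$. In both classes, $8bR$ is bounded by a constant times the expression in \eqref{eq:main}.

To initialize, run $2r$ recording phases at the model $0$, starting from empty tables. By Lemma~\ref{lem:mix}(b), some table is incomplete with probability at most $2Nm^34^{-r}$. This is at most $\epsilon/(2\Delta)$ for some $r=O(\ln(N\Delta/\epsilon))$. A token with an incomplete table raises a flag, which it passes to every token it meets, and flagged tokens output $0$. Every unflagged token has the same output as in the perfectly initialized run analyzed above. The expected mean-token error is therefore at most $\Psi_R+\Delta\cdot\epsilon/(2\Delta)\le\epsilon$. Initialization takes $O(K\ln(N\Delta/\epsilon))$ iterations, which completes the proof of Theorem~\ref{thm:main}.

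\section{Proof of Theorem~\ref{thm:graph}}\label{app:graph}
Let $S_0,S_1,\dots$ be independent uniform subsets of $\cV$ of size $m$, independent of the walks. Averaging Lemma~\ref{lem:chain} over the sets gives $\E n_t\ge c\Gamma/\sqrt K$. It therefore suffices to prove $\E n_t\le C(t/K)\ln(2m)$. If $K<10$, this follows from $n_t\le t$. Otherwise, divide time into windows of length $w=\lfloor K/10\rfloor$.

In a given window, join two tokens if they meet, and call the connected components \emph{clusters}. The position of each token is uniform at all times, so it meets a fixed trajectory during the window with probability at most $w/N$. By removing leaves one at a time, all edges of a given tree on $j$ tokens are present with probability at most $(w/N)^{j-1}$. The expected number of clusters of size $j$ is thus at most
\[
\binom mj\,j^{j-2}\Big(\frac wN\Big)^{j-1}\le m\,e^j\,10^{1-j}.
\]

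Condition on all trajectories and on the largest level $n$ at the start of the window. Given the trajectories, the event that this level equals $n$ depends only on $S_0,\dots,S_n$. The later sets therefore remain independent and uniform. For a cluster $Q$, let $r_Q\ge0$ be the amount by which its largest level exceeds $n+1$ at the end of the window. If $r_Q\ge r$, members of $Q$ visit $S_{n+1},\dots,S_{n+r}$ at $r$ increasing times. This has probability at most $\binom wr(|Q|/K)^r\le(|Q|/10)^r/r!$. The conditional mean of $2^{r_Q}$ is therefore at most $e^{|Q|/5}$. Removing the conditioning,
\[
\E\sum_Q2^{r_Q}\le10m\sum_{j\ge1}\big(e^{6/5}/10\big)^j\le5m .
\]
By Jensen's inequality, the largest level grows in expectation by at most $1+\log_2(5m)$ per window. Since $t\ge K$ by Appendix~\ref{app:cover}, there are $O(t/K)$ windows, which proves the theorem.

\section{Proof of Theorem~\ref{thm:memory}}\label{app:memory}

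\subsection{Lower Bound}
The term $K$ follows from \eqref{eq:cover}. For the other two terms, take all $S_j$ equal to one set $S$.

First let $s=1$. The largest level can grow only when some token is in $S$, so $\E n_t\le mt/(N-1)$. Lemma~\ref{lem:chain} gives $t\ge c\Gamma\sqrt N/m$. This is the argument of~\cite{yehchen} after rescaling.

Next let $s=\lceil N/\sqrt K\rceil$. Let $Z_r$ and $Y_r$ be the sums of $2^{\text{level}}$ over the tokens and over the nodes. The calculation of Appendix~\ref{app:growth}, with the visited node included, gives
\[
\E Z_{r+1}\le\Big(1+\frac{s+2m}{N-1}\Big)\E Z_r+\frac{2m}{N-1}\E Y_r\le\Big(1+\frac6{\sqrt K}\Big)\E Z_r+\frac3K\E Y_r,\qquad Y_{r+1}\le Y_r+2Z_r .
\]
Thus $\E[Z_r+Y_r/\sqrt K]$ starts at no more than $2N$ and grows by a factor of at most $1+8/\sqrt K$ per iteration. By \eqref{eq:cover},
\[
\E n_t\le\log_2(2N)+12t/\sqrt K\le Ct/\sqrt K .
\]
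Lemma~\ref{lem:chain} gives $t\ge cK^{1/4}\Gamma$.

\subsection{Broadcasting Through the Nodes}
From now on, phases have $b=\lceil12\sqrt K\rceil$ ticks. Alternate a phase in which tokens write their messages at the nodes given by their labels with a phase in which they read.

Suppose that $j$ tokens know a message, where $1\le j<m$. The number of nodes on which they write is at most $jb$. Since $jb\le13N$, its mean is $N(1-(1-\frac1{N+1})^{jb})\ge cjb$. It is therefore at least $cjb/2$ with probability at least $c/2$. On this event, given the writing phase, each other token reads the message independently with probability at least $c'j/m$, because $b^2\ge N/m$. The number $d$ of new recipients then dominates a binomial variable with mean $c'j(m-j)/m\ge c'/2$. By the Paley--Zygmund inequality, $d$ is at least half this mean with probability bounded below. In that case,
\[
\frac{m-j-d}{j+d}\le\frac{m-j}j\Big(1+\frac{dm}{j(m-j)}\Big)^{-1}\le\frac{m-j}j\Big(1+\frac{c'}2\Big)^{-1}.
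\]
The ratio of uninformed to informed tokens never increases, so its mean decreases geometrically. This ratio starts below $m$, and it is either $0$ or at least $1/m$. By Markov's inequality and a union bound, all tokens can broadcast to all others in $O(\sqrt K\ln(N/\varphi))$ iterations, with failure probability at most $\varphi$. By first visiting all nodes and then broadcasting, they can also obtain $\nabla f$ at a common point in $O(K\ln(N/\varphi))$ iterations, with failure probability at most $\varphi$.

\subsection{Upper Bound}
Consider the strongly convex class, and first assume that no broadcast or gradient computation fails. We use a randomly refreshed reference point, as in~\cite{loopless}. Set
\[
\beta=\frac1{4b},\qquad\lambda=32L\Big(\frac1b+\frac1m\Big),\qquad\theta=\min\Big\{\beta,\sqrt{\frac\mu{4\lambda}}\Big\},\qquad\gamma=\lambda\theta^2+\frac{\theta\mu}2,\qquad p=(1-\theta)\beta+\frac\theta2 .
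\]
Then $\lambda\theta^2\le(1-\theta)\gamma$ and $\gamma\le\mu/2$. All tokens share points $x,z,w$, initially $0$, and the gradient $\nabla f(w)$. A round has three steps.
\begin{compactenum}[(i)]
\item Let $\tilde x=(1-\beta)x+\beta w$. Every token samples $\nabla h_U(\tilde x)-\nabla h_U(w)$ for one phase and broadcasts the results. Let $g$ be $\nabla f(w)$ plus the mean of these $mb$ samples.
\item Token $1$ computes $(x^+,z^+)=\textsc{Local}(\tilde x,z,g;\theta,\lambda)$, tosses a coin with head probability $p$, and broadcasts both.
\item On heads, $w^+=x$ and the tokens compute $\nabla f(w^+)$. On tails, $w^+=w$.
\end{compactenum}

Condition on the start of the round. The error $e=g-\nabla f(\tilde x)$ has mean zero, and by \eqref{eq:coco},
\[
\frac{\E\|e\|^2}\lambda\le\frac{4L\,D(w,\tilde x)}{mb\lambda}\le(1-\theta)\beta D(w,\tilde x).
\]
Also $F(\tilde x)\le(1-\beta)F(x)+\beta F(w)-\beta D(w,\tilde x)$. Lemma~\ref{lem:local} therefore gives
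\[
\E\big[F(x^+)+\gamma\|z^+-x^\star\|^2\big]\le(1-\theta)\big((1-\beta)F(x)+\beta F(w)+\gamma\|z-x^\star\|^2\big).
\]
Add $\E F(w^+)=pF(x)+(1-p)F(w)$. By the choice of $p$, the potential $F(x)+F(w)+\gamma\|z-x^\star\|^2$ contracts in expectation by the factor $1-\theta/2$. It starts at no more than $3\Delta$, so $R=\lceil(2/\theta)\ln(6\Delta/\epsilon)\rceil$ rounds give expected error at most $\epsilon/2$.

Since $Rp\ge\ln(6\Delta/\epsilon)$, a Chernoff bound shows that there are more than $6Rp$ heads with probability at most $2^{-6Rp}\le\epsilon/(4\Delta)$. Allot time for $R$ rounds and at most $1+6Rp$ full gradients, and take $\varphi=\epsilon/(16R\Delta)$. A token that misses a required message or gradient, or that runs out of time, stops and outputs $0$. All other tokens have the output of the run without failures. Some token stops with probability at most $\epsilon/(2\Delta)$, so the expected mean-token error is at most $\epsilon$.

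Because $p=O(1/\sqrt K)$ and $Rp\ge1$, the allotted time is $O(R\sqrt K\ln(N/\varphi))$, where
\[
R\sqrt K=O\Big(\Big(K+\sqrt\kappa\Big(K^{1/4}+\frac{\sqrt N}m\Big)\Big)\ln\frac\Delta\epsilon\Big),\qquad\ln\frac N\varphi=O\Big(\ln\frac{N\Gamma\Delta}\epsilon\Big).
\]
This proves the strongly convex case.

In the convex class, add $\frac\mu2\|x\|^2$ with $\mu=\epsilon/B^2$ to every $f_u$, and solve the regularized problem to accuracy $\epsilon/2$. Its initial gap is at most $\Delta$, its condition number is at most $2\Gamma^2$, and regularization adds at most $\mu B^2/2=\epsilon/2$ to the error. The stated bound follows.

\end{document}
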